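\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\eqd}{\overset{d}{=}}

\title{A Simpler Proof on Forgetting and Generalization\\ of Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continual learning (CL), one model is trained on several tasks in turn. For overparameterized linear models with Gaussian data, Lin, Ju, Liang and Shroff found the exact expected forgetting and generalization error. Their proof solves each training problem explicitly and evaluates the effect of label noise through the inverse-Wishart distribution. We prove the same theorem, under the same assumptions, by removing the label noise first. In distribution, a noisy task is a noise-free task whose ground truth has been displaced by an independent random vector. To see this, we exchange the kernel of one Gaussian matrix for the column space of another, which leaves a single linear equation to solve. The noise-free case is the Pythagorean theorem. The proof is self-contained and never inverts a Gram matrix.
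\end{abstract}

\section{Introduction}

An agent in continual learning (CL) meets its tasks one after another, and fitting a new task may damage what was learnt from the old ones. Lin, Ju, Liang and Shroff \cite{lin} quantified this effect in overparameterized linear regression. Their main result \cite[Theorem~4.1]{lin} expresses the expected forgetting and generalization error through the number of parameters $p$, the sample size $n$, the noise level $\sigma$ and the ground truths of the tasks.

Without noise, this result follows from orthogonality and rotational symmetry. The rest of the known proof is there for the noise: an explicit formula for the learnt model, additional cross terms, a trace identity, and the law of a diagonal entry of an inverse-Wishart matrix. This paper replaces those steps by one change of description, and makes two contributions.

First, we show that the noisy problem is an instance of the noise-free one (Lemma~\ref{lem:noise}). The models that fit a task are usually described by $n$ random equations. We treat the noise as an additional feature and describe the same random set by generators. In that description, the noise is visibly an independent shift of the ground truth.

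Second, we deduce the full theorem by substituting the shifted ground truths into the noise-free formula (Lemma~\ref{lem:free}). This also explains the factor $p\sigma^2/(p-n-1)$ in the theorem: it is the mean squared length of the shift.

\section{Related Work}

\textbf{Theoretical studies in CL.}
Evron et al.\ \cite{evron} analyzed continual linear regression as a sequence of projections, a viewpoint that we adopt. The exact formulas of \cite{lin} have been extended to replay and rehearsal \cite{banayee,deng}, again with inverse-Wishart moments. The recent study of plasticity in \cite{kim} builds on Lemma~B.2 of \cite{lin}. Karpel et al.\ \cite{karpel} treat regularized CL by the Marchenko--Pastur theorem, and recover the generalization formula in the limit $n,p\to\infty$. For finite $n$ and $p$, the simplest earlier proof known to us is that of \cite{lin}, which adapts the single-task calculation of Belkin, Hsu and Xu \cite{belkin}.

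Our argument shares its noise-free part with \cite{lin}: Lemma~\ref{lem:free} is the case $\sigma=0$ of their recursion, and we reprove it. The differences are these: (1) we work with the set of interpolating models, and need no formula for the learnt model in terms of the data; (2) the noise is removed before any error is computed, so it never enters the recursion; (3) no result on Wishart matrices is quoted or derived along the way.

\textbf{Studies about random subspaces and Gaussian linear systems.}
The uniqueness of the rotation-invariant law on subspaces is classical \cite[Chapter~3]{mattila}, as is the averaging proof of it included below. Dare, Kiderlen and Th\"ale \cite{dare} studied the intersection of such a subspace with a fixed affine subspace, and found the law of its distance from the origin by integral geometry. Cartis and Otemissov \cite{cartis} described the law of the least-norm solution of a Gaussian system. The shift in Lemma~\ref{lem:noise} is a scaled multivariate Student vector, and that lemma is a geometric counterpart of the known fact that such vectors can be generated from either a Wishart matrix or a single $\chi^2$ variable \cite{dickey}. We therefore claim no new distribution theory. Our contribution is the direct derivation of the lemma and its use to reduce noisy CL to noise-free CL. The proofs do not rely on any of these references.

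\section{Continual Learning in Linear Models}

We use the model of \cite{lin}, with tasks $t=1,\dots,T$ and $p>n\geq 1$. A vector or matrix is called \emph{standard Gaussian} if its entries are independent $\gN(0,1)$ variables.

\textbf{Ground truth.} Task $t$ has an arbitrary fixed ground truth $w_t^*\in\R^p$. This includes the zero-padded vectors of \cite{lin}.

\textbf{Data.} Task $t$ supplies a feature matrix $X_t\in\R^{p\times n}$ and labels $y_t=X_t^\top w_t^*+z_t\in\R^n$.

\begin{assumption}\label{as:gauss}
Each $X_t$ is standard Gaussian, and $z_t=\sigma\zeta_t$ with $\sigma\geq0$ and $\zeta_t\in\R^n$ standard Gaussian. All of $X_1,\zeta_1,\dots,X_T,\zeta_T$ are independent.
\end{assumption}

\textbf{Learning procedure.} Training starts at $w_0=0$. The model $w_t$ is the point nearest to $w_{t-1}$, in Euclidean norm, of the affine subspace
\[
H_t=\{w\in\R^p:\ X_t^\top w=y_t\}.
\]
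Thus the learner depends on the data only through $H_1,\dots,H_T$.

\textbf{Performance evaluation.} Write $\gL_i(w)=\|w-w_i^*\|^2$. Forgetting (for $T\geq2$) and overall generalization error (for $T\geq 1$) are
\[
F_T=\frac1{T-1}\sum_{i=1}^{T-1}\big(\gL_i(w_T)-\gL_i(w_i)\big),
\qquad
G_T=\frac1T\sum_{i=1}^T\gL_i(w_T).
\]

\section{Main Results and Interpretations}

Put $r=1-n/p$ and, for $1\leq i<j\leq T$,
\[
c_{i,j}=(1-r)\big(r^{T-i}-r^{j-i}+r^{T-j}\big).
\]

\begin{theorem}[Lin, Ju, Liang and Shroff]\label{thm:main}
Let $p\geq n+2$ and let Assumption~\ref{as:gauss} hold. Then
\begin{align}
\E[F_T]&=\frac1{T-1}\sum_{i=1}^{T-1}\Big[
\underbrace{(r^T-r^i)\|w_i^*\|^2}_{\text{Term F1}}
+\underbrace{\sum_{j=i+1}^Tc_{i,j}\|w_i^*-w_j^*\|^2}_{\text{Term F2}}
+\underbrace{\frac{p\sigma^2}{p-n-1}(r^i-r^T)}_{\text{Term F3}}\Big],
\label{eq:F}\\
\E[G_T]&=\underbrace{\frac{r^T}{T}\sum_{i=1}^T\|w_i^*\|^2}_{\text{Term G1}}
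+\underbrace{\frac1T\sum_{i=1}^T\frac{nr^{T-i}}{p}\sum_{k=1}^T\|w_k^*-w_i^*\|^2}_{\text{Term G2}}
+\underbrace{\frac{p\sigma^2}{p-n-1}(1-r^T)}_{\text{Term G3}}.
\label{eq:G}
\end{align}
\end{theorem}

Appendix~\ref{app:lemmas} states the two lemmas, and Appendix~\ref{app:proofs} contains all proofs. Here we explain what the argument says about the noise and what it saves.

\subsection{The impact of noise}

\textbf{1) Label noise acts as a shift of the ground truth.}
By Lemma~\ref{lem:noise}, the whole trajectory $(w_1,\dots,w_T)$ is distributed as that of a learner with exact labels and ground truths $w_t^*+\varepsilon_t$. The shifts $\varepsilon_t$ are independent of each other and of that learner's features. Each is distributed as
\[
\sigma g/\|b\|,\qquad g\in\R^p\text{ and }b\in\R^{p-n+1}\text{ independent and standard Gaussian.}
\]

\textbf{2) The noise terms record the size of this shift.}
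For $\sigma>0$, the shift has a finite second moment exactly when $b$ has at least three coordinates, which is the hypothesis $p\geq n+2$. That moment is $\nu=p\sigma^2/(p-n-1)$. After $t$ tasks, the noise-free formula puts total weight $1-r^t$ on the ground truths, so the shifts add $\nu(1-r^t)$ to every expected model error. Term~G3 is this quantity at time $T$, and Term~F3 is its increase from time $i$ to time $T$.

\subsection{The impact on the proof}

\textbf{1) One scalar equation takes the place of an $n\times n$ system.}
Table~\ref{tab:compare} compares the two arguments. The only system that we solve is $b^\top c=\sigma$. The only ingredient that we add is the uniqueness of the invariant law on subspaces, which is proved in one short paragraph.

\begin{table}[ht]
\centering
\caption{The steps of the two proofs. Both also use the mean of a random projection and the mean of a reciprocal $\chi^2$ variable.}
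\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{lin} & This proof\\
\midrule
Learnt model & Lagrange multipliers, $(X_t^\top X_t)^{-1}$ & Nearest point of an affine subspace\\
Error after a task & Three vectors and their cross terms & Two orthogonal vectors\\
Size of the noise & Trace identity, inverse-Wishart law & Kernel exchanged for column space\\
Noise across tasks & Carried through the recursion & Substituted once at the end\\
\bottomrule
\end{tabular}
\end{table}

\textbf{2) The two remaining averages are special cases of the theorem.}
Beyond the mean and variance of a Gaussian, we evaluate two expectations. The first is $\E\|Qv\|^2=r\|v\|^2$ for a random projection $Q$, which is \eqref{eq:G} with $T=1$ and $\sigma=0$. The second is $\E\|b\|^{-2}=1/(m-2)$ for a standard Gaussian $b\in\R^m$, which is \eqref{eq:G} with $T=n=\sigma=1$, $p=m$ and $w_1^*=0$. Any proof of Theorem~\ref{thm:main} must therefore account for both.

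\section{Conclusions}

We reproved the exact formulas of \cite{lin} for forgetting and generalization error, for all ground truths, all noise levels and all $p\geq n+2$. Describing the interpolating models by generators turns label noise into an independent shift of the ground truth. After that, both formulas follow from the noise-free case.

\begin{thebibliography}{99}

\bibitem{banayee}
A.~Banayeeanzade, M.~Soltanolkotabi and M.~Rostami.
Theoretical insights into overparameterized models in multi-task and replay-based continual learning.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2408.16939.

\bibitem{belkin}
M.~Belkin, D.~Hsu and J.~Xu.
Two models of double descent for weak features.
\emph{SIAM Journal on Mathematics of Data Science}, 2020. arXiv:1903.07571.

\bibitem{cartis}
C.~Cartis and A.~Otemissov.
A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality.
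arXiv:2003.09673, 2020.

\bibitem{dare}
E.~Dare, M.~Kiderlen and C.~Th\"ale.
A Blaschke--Petkantschin formula for linear and affine subspaces with application to intersection probabilities.
arXiv:2404.14253, 2024.

\bibitem{deng}
J.~Deng et al.
Unlocking the power of rehearsal in continual learning: A theoretical perspective.
In \emph{International Conference on Machine Learning}, 2025. arXiv:2506.00205.

\bibitem{dickey}
J.~M.~Dickey.
Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution.
\emph{Annals of Mathematical Statistics}, 38:511--518, 1967.

\bibitem{evron}
I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro and D.~Soudry.
How catastrophic can catastrophic forgetting be in linear regression?
In \emph{Conference on Learning Theory}, 2022. arXiv:2205.09588.

\bibitem{karpel}
G.~Karpel, E.~Moroshko, R.~Levinstein, R.~Meir, D.~Soudry and I.~Evron.
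Optimal L2 regularization in high-dimensional continual linear regression.
arXiv:2601.13844, 2026.

\bibitem{kim}
H.~T.~Kim and M.~Ghasemi.
A theory of the effect of overparameterization on the loss of plasticity in continual learning.
arXiv:2612.25645, 2026.

\bibitem{lin}
S.~Lin, P.~Ju, Y.~Liang and N.~Shroff.
Theory on forgetting and generalization of continual learning.
arXiv:2302.05836, 2023.

\bibitem{mattila}
P.~Mattila.
\emph{Geometry of Sets and Measures in Euclidean Spaces}.
Cambridge University Press, 1995.

\end{thebibliography}

\appendix

\section{Useful Lemmas}\label{app:lemmas}

Write $\eqd$ for equality in distribution. A random subspace $V\subseteq\R^d$ of fixed dimension is \emph{uniform} if $UV\eqd V$ for every fixed orthogonal matrix $U$. A standard Gaussian matrix has full rank almost surely, and multiplying it on either side by a fixed orthogonal matrix preserves its law. Hence its kernel and its column space are uniform.

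The first lemma moves the noise into the ground truth.

\begin{lemma}\label{lem:noise}
Let $m=p-n+1$. For each task $t$,
\[
H_t\eqd w_t^*+\frac{\sigma g}{\|b\|}+N,
\]
where $g\in\R^p$ and $b\in\R^m$ are standard Gaussian, $N\subseteq\R^p$ is a uniform subspace of dimension $p-n$, and $g,b,N$ are independent.
\end{lemma}

The second lemma treats noise-free tasks with arbitrary ground truths $a_t$.

\begin{lemma}\label{lem:free}
Fix $a_1,\dots,a_T\in\R^p$, and let $N_1,\dots,N_T\subseteq\R^p$ be independent uniform subspaces of dimension $p-n$. Let $w_0=0$, and let $w_t$ be the point of $a_t+N_t$ nearest to $w_{t-1}$. Then, for every fixed $u\in\R^p$ and $0\leq t\leq T$,
\[
\E\|w_t-u\|^2=r^t\|u\|^2+(1-r)\sum_{k=1}^tr^{t-k}\|a_k-u\|^2.
\]
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}

(1) \emph{The law of a uniform subspace $V\subseteq\R^d$ is determined by its dimension.}
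Let $O$ be obtained by applying Gram--Schmidt to the rows of an independent $d\times d$ standard Gaussian matrix. Gram--Schmidt commutes with orthogonal maps, so $OU\eqd O$ for every fixed orthogonal $U$. Fix a subspace $V_0$ of the same dimension as $V$. Conditioning on $O$ gives $OV\eqd V$. Conditioning on $V$ and writing $V=UV_0$ gives $OV\eqd OV_0$. Hence $V\eqd OV_0$.

(2) \emph{Exchange equations for generators.}
Let $A\in\R^{p\times m}$ and $b\in\R^m$ be independent and standard Gaussian. In $\R^{p+1}$ we have
\[
\{(v,s):\ X_t^\top v=s\zeta_t\}\ \eqd\ \{(Ac,\,b^\top c):\ c\in\R^m\}.
\]
Indeed, the left side is the kernel of the standard Gaussian matrix $[X_t^\top,\,-\zeta_t]$, and the right side is the column space of a $(p+1)\times m$ standard Gaussian matrix. Both are uniform of dimension $m$, so (1) applies. On each side, keep the points whose last coordinate is $\sigma$, and drop that coordinate:
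\[
H_t-w_t^*\ \eqd\ \{Ac:\ b^\top c=\sigma\}\ =\ \frac{\sigma}{\|b\|}\,A\frac{b}{\|b\|}+A(b^\perp).
\]
Given $b$, extend $b/\|b\|$ to an orthonormal basis of $\R^m$. The matrix $A$ maps this basis to $m$ independent standard Gaussian vectors in $\R^p$, whatever the value of $b$. Call the first one $g$. The other $m-1=p-n$ span $N=A(b^\perp)$. Thus $N$ is uniform of dimension $p-n$, and $g,b,N$ are independent. \qed

\subsection{Proof of Lemma~\ref{lem:free}}

Let $Q_t$ be the orthogonal projection onto $N_t$. By uniformity, $\E\|Q_tv\|^2$ is the same for all unit vectors $v$. Its sum over an orthonormal basis is $\dim N_t=p-n$. Therefore $\E\|Q_tv\|^2=r\|v\|^2$ and $\E\|(I-Q_t)v\|^2=(1-r)\|v\|^2$ for every fixed $v$.

The nearest point is $w_t=a_t+Q_t(w_{t-1}-a_t)$, so
\[
w_t-u=Q_t(w_{t-1}-u)+(I-Q_t)(a_t-u).
\]
The two summands are orthogonal, and $Q_t$ is independent of $w_{t-1}$. Hence
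\[
\E\|w_t-u\|^2=r\,\E\|w_{t-1}-u\|^2+(1-r)\|a_t-u\|^2,
\]
and the lemma follows by induction from $w_0=0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The sets $H_1,\dots,H_T$ are independent and determine $w_1,\dots,w_T$. By Lemma~\ref{lem:noise}, we may therefore take $H_t=w_t^*+\varepsilon_t+N_t$, where all the $\varepsilon_t\eqd\sigma g/\|b\|$ and $N_t\eqd N$ are independent. Since $m=p-n+1\geq3$, polar coordinates and one integration by parts give
\[
\E\|b\|^{-2}=\frac{\int_0^\infty\rho^{m-3}e^{-\rho^2/2}\,d\rho}{\int_0^\infty\rho^{m-1}e^{-\rho^2/2}\,d\rho}=\frac1{m-2},
\qquad\text{so}\qquad
\nu:=\E\|\varepsilon_t\|^2=\frac{p\sigma^2}{p-n-1}.
\]
Also $\E\varepsilon_t=0$ by symmetry, so $\E\|w_t^*+\varepsilon_t-u\|^2=\|w_t^*-u\|^2+\nu$ for fixed $u$. Apply Lemma~\ref{lem:free} conditionally on the shifts, with $a_k=w_k^*+\varepsilon_k$ and $u=w_i^*$, and then average over the shifts:
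\begin{equation}\label{eq:all}
\E[\gL_i(w_t)]=r^t\|w_i^*\|^2+(1-r)\sum_{k=1}^tr^{t-k}\|w_k^*-w_i^*\|^2+\nu(1-r^t).
\end{equation}

(1) \emph{Generalization error.} Set $t=T$ in \eqref{eq:all} and average over $i$. Since $1-r=n/p$, exchanging the names of $i$ and $k$ in the double sum gives \eqref{eq:G}.

(2) \emph{Forgetting.} Write $(T-1)F_T=\sum_{i=1}^{T}\big(\gL_i(w_T)-\gL_i(w_i)\big)$, where the added summand $i=T$ is zero. The first and last terms of \eqref{eq:all} give Terms~F1 and~F3. For $i<j$, the distance $\|w_i^*-w_j^*\|^2$ occurs only in $\E[\gL_j(w_T)]$, $-\E[\gL_j(w_j)]$ and $\E[\gL_i(w_T)]$. Its coefficients there are $(1-r)r^{T-i}$, $-(1-r)r^{j-i}$ and $(1-r)r^{T-j}$, which sum to $c_{i,j}$. This is Term~F2, and \eqref{eq:F} follows. \qed

\end{document}
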